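# Certified Decisions by Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrews and Chen (2025) show that any recommended action with a high-probability bound on its loss is weakly dominated by an approximately minimax decision over a confidence set. We prove their theorem under the same hypothesis by a single stopping argument. After inverting the bound as they do, start from the recommended action and switch whenever this lowers the worst-case loss by more than $\epsilon$. The last action is the one required. The argument has no case distinctions and never evaluates the minimax value. It also covers E-certificates. Separately, we shorten the proof of their optimality theorem for scalar parameters.

## 1. Introduction

Researchers who recommend an action often also say how badly it could turn out. One way to produce both statements is to build a confidence set, choose the action with the smallest worst-case loss over that set, and report this loss. Manski (2021) calls such choices as-if decisions with set estimates. Could some other method offer a tighter guarantee at the same confidence level?

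The main theorem of Andrews and Chen (2025, Theorem 1) says that none can. Their proof has two steps. The first inverts the given guarantee into a confidence set. The second finds an action that is both within $\epsilon$ of minimax over this set and no worse than the original action. That step compares actions with the minimax value, which may be infinite or unattained. It proceeds in three cases: the set is empty, the set is nonempty and the original action is $\epsilon$-minimax, or neither holds.

This note keeps the first step and replaces the second with one rule: *switch actions as long as a switch gains more than $\epsilon$.* The theorem's hypothesis makes the switching stop. Having stopped is the definition of being $\epsilon$-minimax, and no switch can worsen the guarantee. The rule also gives a slightly stronger conclusion, since it changes the recommendation only when the guarantee improves by more than $\epsilon$.

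The original proof is already short, so the saving is modest: the three cases and the minimax value disappear, while the inversion remains. Remark 1 shows a sense in which the inversion cannot be avoided.

The closest earlier argument is that of Andrews and Chen themselves. The inversion is due to them and, earlier and independently, to Kiyani et al. (2025, Theorem 2.3), who study prediction sets. Simeone (2026, Proposition 1) and Zheng and Jin (2026, Section 3.1) prove related results for prediction. These three prediction results are formulated with an exactly optimal action. When one exists, the second step is immediate and there is nothing to simplify, but the theorem proved here does not assume this. Our switching rule is also a familiar device: it is the elementary, discrete-metric case of the argument for Ekeland's (1974) variational principle. We contribute only its use here, and our proofs invoke none of these results.

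Section 2 treats P-certificates, and Section 3 treats E-certificates. Appendix A contains the proofs.

## 2. P-certified decisions

We use the framework of Andrews and Chen. The loss is $L:\mathcal A\times\Theta\to\mathbb R$, the data $Y\in\mathcal Y$ have distribution $P$, and the model $\mathcal M$ is an arbitrary set of pairs $(\theta,P)$. Fix $\alpha\in(0,1)$. Throughout, $\sup\emptyset=-\infty$ and $\pm\infty+\epsilon=\pm\infty$.

**Definition 1.** A pair $(\delta,R):\mathcal Y\to\mathcal A\times[-\infty,\infty]$ is a *P-certified decision* if
$$
P\{L(\delta(Y),\theta)\le R(Y)\}\ge 1-\alpha\quad\text{for all }(\theta,P)\in\mathcal M. \tag{1}
$$
It *weakly dominates* a P-certified decision $(\tilde\delta,\tilde R)$ if $P\{R(Y)\ge r\}\le P\{\tilde R(Y)\ge r\}$ for all $r$ and all $(\theta,P)\in\mathcal M$.

A *confidence set* is a rule $\hat\Theta(Y)\subseteq\Theta$ with $P\{\theta\in\hat\Theta(Y)\}\ge1-\alpha$ for all $(\theta,P)\in\mathcal M$.

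**Definition 2.** For $\epsilon>0$, the class $\mathcal C_{P,\alpha,\epsilon}$ of *as-if decisions* consists of the pairs $(\delta,R)$ such that, for some confidence set $\hat\Theta$ and every $y$,
$$
R(y)=\sup_{\theta\in\hat\Theta(y)}L(\delta(y),\theta)\le\sup_{\theta\in\hat\Theta(y)}L(a,\theta)+\epsilon\quad\text{for all }a\in\mathcal A. \tag{2}
$$

Andrews and Chen write (2) in the equivalent form with an infimum over $a$. Every as-if decision is P-certified, because $\theta\in\hat\Theta(Y)$ implies $L(\delta(Y),\theta)\le R(Y)$.

### 2.1. Essential completeness of as-if decisions

The main theorem says that nothing is lost by using only as-if decisions.

**Theorem 1** (Andrews and Chen, 2025, Theorem 1). *Suppose $\inf_{a\in\mathcal A}L(a,\theta)>-\infty$ for each $\theta\in\Theta$. Let $(\tilde\delta,\tilde R)$ be P-certified and let $\epsilon>0$. Then some $(\delta,R)\in\mathcal C_{P,\alpha,\epsilon}$ satisfies $R(y)\le\tilde R(y)$ for every $y$, and hence weakly dominates $(\tilde\delta,\tilde R)$.*

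The proof applies the switching rule, starting at $\tilde\delta(y)$, to the worst-case loss over the inverted set
$$
\hat\Theta(y)=\{\theta\in\Theta: L(\tilde\delta(y),\theta)\le\tilde R(y)\}. \tag{3}
$$
One can picture an analyst who pays a fee of $\epsilon$ for each revision of her advice, and who revises until it is no longer worth the fee.

**Remark 1** (Necessity of the inverted set). Given $(\tilde\delta,\tilde R)$, consider the model consisting of all pairs $(\theta,P)$ under which it satisfies the inequality in (1). If $\theta\in\hat\Theta(y)$, this model contains $\theta$ paired with the point mass at $y$. Since $1-\alpha>0$, every confidence set for this model must contain $\theta$ at $y$. Any proof of Theorem 1 must therefore produce, in this model, a set containing (3).

**Remark 2** (Measurability). Like Andrews and Chen, we construct decisions pointwise and impose no measurable structure on $\mathcal A$ or $\Theta$. The construction gives the inclusions
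$$
\{L(\tilde\delta,\theta)\le\tilde R\}\subseteq\{L(\delta,\theta)\le R\},\qquad \{R\ge r\}\subseteq\{\tilde R\ge r\}.
$$
These yield certification and dominance whenever the new events are measurable. Otherwise they yield the same inequalities for both inner and outer probability.

### 2.2. Optimality for a scalar parameter

When $\Theta\subseteq\mathbb R$, a statistic $\hat\theta(Y)$ is a *confidence lower bound* if $P\{\hat\theta(Y)\le\theta\}\ge1-\alpha$ for all $(\theta,P)\in\mathcal M$. Such a bound is *uniformly most accurate* if
$$
P\{\hat\theta(Y)\le t\}\le P\{\tilde\theta(Y)\le t\}
$$
for every confidence lower bound $\tilde\theta$, every $(\theta,P)\in\mathcal M$, and every $t<\theta$.

**Theorem 2** (Andrews and Chen, 2025, Theorem 4). *Let $\Theta\subseteq\mathbb R$ be compact, and let each $L(a,\cdot)$ be weakly decreasing and right-continuous. Suppose $\rho(t)=\min_a L(a,t)$ exists for each $t\in\Theta$. Let $\hat\theta(Y)\in\Theta$ be a uniformly most accurate confidence lower bound, and let $R(Y)=\rho(\hat\theta(Y))$ be the certificate from as-if optimization over $[\hat\theta(Y),\infty)\cap\Theta$. Then for every P-certified $(\tilde\delta,\tilde R)$, every $(\theta_0,P)\in\mathcal M$, and every $r>\rho(\theta_0)$,*
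$$
P\{R(Y)\ge r\}\le P\{\tilde R(Y)\ge r\}.
$$

Andrews and Chen compare $\hat\theta$ with the least element of (3), handle the empty set separately, and pass through stochastic dominance of truncated variables. We follow their comparison but first add the fixed point $\theta_0$ to (3). The set is then never empty, and the definition of accuracy applies directly.

## 3. E-certified decisions

The switching rule works equally well for guarantees in expectation. Suppose now that $L\ge0$, and set $0/0=0$, $x/\infty=0$, and $x/0=\infty$ for $x>0$. With these conventions,
$$
x/e\le r\iff x/r\le e\qquad\text{for }x\in[0,\infty)\text{ and }e,r\in[0,\infty]. \tag{4}
$$
Indeed, both sides hold if $x=0$, and otherwise $e\mapsto x/e$ is a decreasing involution of $[0,\infty]$.

A pair $(\delta,R)$ with $R\ge0$ is *E-certified* if $\mathbb E_P[L(\delta(Y),\theta)/R(Y)]\le1$ for all $(\theta,P)\in\mathcal M$. A *family of e-variables* is a function $E\ge0$ with $\mathbb E_P[E(Y,\theta)]\le1$ for all $(\theta,P)\in\mathcal M$. Let $\mathcal C_{E,\epsilon}$ consist of the pairs such that, for some such family and every $y$,
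$$
R(y)=\sup_{\theta\in\Theta}\frac{L(\delta(y),\theta)}{E(y,\theta)}\le\sup_{\theta\in\Theta}\frac{L(a,\theta)}{E(y,\theta)}+\epsilon\quad\text{for all }a\in\mathcal A. \tag{5}
$$
These are approximate versions of the E-posterior decisions of Grünwald (2023). They are E-certified, since (4) gives $L(\delta(Y),\theta)/R(Y)\le E(Y,\theta)$.

**Proposition 1** (Andrews and Chen, 2025, Section 4). *Let $(\tilde\delta,\tilde R)$ be E-certified and let $\epsilon>0$. Then some $(\delta,R)\in\mathcal C_{E,\epsilon}$ satisfies $R(y)\le\tilde R(y)$ for every $y$.*

Our proof uses the same e-variables as theirs, namely the losses divided by the certificate. Bai and Ramdas (2026, Theorem 2.1) use a similar normalization for families of risk constraints.

## 4. Conclusion

Once a certificate has been inverted, essential completeness follows from the fact that a quantity bounded below cannot keep falling by $\epsilon$. The same fact serves for P-certificates and E-certificates, whether or not a minimax action exists.

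## Appendix A. Proofs

**Proof of Theorem 1.** The set $\hat\Theta(y)=\{\theta:L(\tilde\delta(y),\theta)\le\tilde R(y)\}$ is a confidence set by (1). Fix $y$ and write $W(a)=\sup_{\theta\in\hat\Theta(y)}L(a,\theta)$. Start from $a_0=\tilde\delta(y)$ and, for as long as possible, choose $a_{n+1}$ with
$$
W(a_{n+1})+\epsilon<W(a_n). \tag{6}
$$
Suppose this went on forever. The first step forces $W(a_1)<\infty$ and $W(a_0)>-\infty$. So $\hat\Theta(y)$ contains some $\theta$, and $L(a_{n+1},\theta)\le W(a_1)-n\epsilon\to-\infty$, contrary to the hypothesis.

Let $\delta(y)$ be the last action and put $R(y)=W(\delta(y))$. No further step is possible, which is (2). No step increased $W$, so $R(y)\le W(a_0)\le\tilde R(y)$. ∎

If $\delta(y)\ne\tilde\delta(y)$, at least one step was taken, so (6) gives $R(y)+\epsilon<\tilde R(y)$. This is the strengthening mentioned in the introduction.

**Proof of Theorem 2.** A weakly decreasing, right-continuous function is lower semicontinuous, so the set (3) is compact. Treating $\theta_0$ as a constant, define
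$$
\tilde\theta(y)=\min\bigl(\hat\Theta(y)\cup\{\theta_0\}\bigr).
$$
This is a confidence lower bound over all of $\mathcal M$, since $\theta\in\hat\Theta(Y)$ implies $\tilde\theta(Y)\le\theta$.

Take any $t\in\Theta$ with $\rho(t)\ge r$. Since $\rho$ is weakly decreasing, $t<\theta_0$. If $\tilde\theta(y)\le t$, then $\tilde\theta(y)\in\hat\Theta(y)$, and so
$$
r\le L(\tilde\delta(y),t)\le L(\tilde\delta(y),\tilde\theta(y))\le\tilde R(y).
$$
Because $\hat\theta$ is uniformly most accurate, it follows that
$$
P\{\hat\theta(Y)\le t\}\le P\{\tilde\theta(Y)\le t\}\le P\{\tilde R(Y)\ge r\}.
$$
The event $\{R(Y)\ge r\}$ is the union of the nested events $\{\hat\theta(Y)\le t\}$ over these $t$, and countably many $t$ suffice. Continuity of $P$ from below gives the result. ∎

**Proof of Proposition 1.** By E-certification, $E(y,\theta)=L(\tilde\delta(y),\theta)/\tilde R(y)$ is a family of e-variables. Fix $y$ and put $W(a)=\sup_\theta L(a,\theta)/E(y,\theta)$. By (4), $W(\tilde\delta(y))\le\tilde R(y)$. Apply (6) starting from $\tilde\delta(y)$. The process stops because $W$ is nonnegative and is finite after any step. Its last action $\delta(y)$, with $R(y)=W(\delta(y))$, satisfies (5) and $R(y)\le\tilde R(y)$. ∎
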